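# Undecidability of Local Convergence of Newton's Method for Inverse Eigenvalue Problems with Double Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for a symmetric inverse eigenvalue problem (IEP) with multiple eigenvalues is known to converge quadratically near a solution if the inverse Jacobians along the iterates stay bounded. We ask whether this hypothesis can be removed, or replaced by an exact condition that can be checked from the data. Both answers are negative, even for affine IEPs with multiplicities at most two and a solution that satisfies a linear error bound. First, on an open set of solvable problems of order four, the method converges, but not Q-quadratically, from all nearby points of an open cone. Second, from any counter machine we construct a specially structured IEP with rational data and the following property. If the machine never halts, Newton's method converges Q-quadratically from a set of starting points of density one at the solution. If it halts, the method fails to converge to that solution from a set of density one. Local convergence from most starting points is therefore undecidable, and no effective list of sufficient conditions covers all convergent cases.

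**Keywords:** Symmetric matrices, inverse eigenvalue problems, Newton's method, strong semismoothness, quadratic convergence, undecidability

**AMS subject classifications:** 65F18, 65H10, 49J52, 03D35

## 1 Introduction

For a smooth system of equations, the local behavior of Newton's method at a well-posed root is settled by one matrix: the Jacobian is nonsingular, and convergence is quadratic. For strongly semismooth equations, the same conclusion holds when all matrices in a generalized Jacobian are nonsingular [9, 10]. This condition is stronger than well-posedness, and it has been weakened several times. In this paper we use the inverse eigenvalue problem (IEP) to show that such weakenings cannot end in an exact, checkable criterion.

Let $A_0,\dots,A_n$ be real symmetric matrices of order $n$, and let $\lambda_1^*\ge\dots\ge\lambda_n^*$ be given numbers, called the *targets*. Put

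$$A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad F(c)=\big(\lambda_i(A(c))-\lambda_i^*\big)_{i=1}^n, \tag{1}$$

with the eigenvalues in decreasing order. The IEP asks for a zero $c^*$ of $F$.

When some targets coincide, $F$ is usually not differentiable at $c^*$. Nevertheless, Nocedal and Overton [8] and Friedland, Nocedal and Overton [5] proved local quadratic convergence of the Newton iterates $c^k$ under a hypothesis of the form

$$\limsup_{k\to\infty}\|F'(c^k)^{-1}\|<\infty . \tag{2}$$

Dai and Lancaster [4] conjectured quadratic convergence for generalized IEPs with multiple eigenvalues, a class that contains (1). Sun and Sun [13] proved that eigenvalues are strongly semismooth and confirmed the conjecture under (2). They also gave a sufficient condition on the data, the nonsingularity of a relative generalized Jacobian, which has since been used for related methods (see, e.g., [11]).

Condition (2) refers to the whole sequence of iterates. One would like to know from the data alone whether the method converges. To exclude trivial obstructions we make two concessions. We assume that $c^*$ is *sharp*, meaning that $\|F(c)\|\ge\gamma\|c-c^*\|$ near $c^*$ for some $\gamma>0$. We also ask for convergence only from most nearby starting points. With distinct targets, sharpness gives quadratic convergence from every nearby point. With double targets we prove the following.

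- Q-quadratic convergence can fail in a stable way. On an open set of solvable problems of order four, and for all nearby starting points in an open cone, the iterates converge but $\|c^{k+1}-c^*\|/\|c^k-c^*\|^2\to\infty$ (Theorem 3.1).
- For some specially structured problems, convergence to $c^*$ fails from a set of starting points of density one at $c^*$. No algorithm separates these problems from those on which convergence is Q-quadratic from a set of density one (Theorem 5.4).

In particular, the conclusion conjectured in [4] is false without a hypothesis such as (2), even after both concessions. The difficulty lies in Newton's method itself, since sharp semismooth equations can be solved superlinearly by other methods [3].

The source of the phenomenon can be seen in an example. Take $A_0=\operatorname{diag}(1,1,-1,-1)$, the targets $1,1,-1,-1$, the variables $c=(x,y,s,t)$, and

$$A(c)-A_0=\begin{bmatrix} s+x& y& x+y&0\\ y& s-x& x+y&0\\ x+y& x+y& t+x& 2y\\ 0&0&2y&t-x\end{bmatrix}. \tag{3}$$

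To leading order, a Newton step near $c^*=0$ changes the slope $m=y/x$ by

$$m\longmapsto-\frac{1+m}{m(1+4m)}. \tag{4}$$

This map has the attracting cycle $\{0,\infty\}$, and these are exactly the slopes at which the limiting Jacobian is singular. So the direction of the error has its own dynamics, and this dynamics decides whether (2) holds. We shall show that in larger problems it can carry out an arbitrary computation.

Several ingredients come from elsewhere. The simulation of machines by piecewise linear networks follows Siegelmann and Sontag [12]; it was applied to stability questions in [1]. We encode the network in orders of magnitude, using the correspondence between such networks and tropical rational functions [14]. Convergence along almost every ray was studied by Griewank [6] at singular roots of smooth equations. The undecidability result for Newton's method in [2] is of a different kind, since it concerns global basins in the real number model. What is new here is that the local Newton iteration for (1), at a sharp solution, runs such a network for infinitely many steps.

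Section 2 expands the Newton step at a double eigenvalue. Section 3 treats the example and its perturbations. Section 4 constructs the IEP of a counter machine, and Section 5 proves the main theorem. Section 6 lists some remaining questions.

We use the following notation.

- Norms are Euclidean or Frobenius norms. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector or the largest absolute row sum of a matrix.
- A superscript $+$ marks a value after one Newton step. The componentwise positive part of $a$ is $[a]_+$.
- We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.
- For a symmetric matrix $B$ of order two, $B^\circ=\big((B_{11}-B_{22})/2,\ B_{12}\big)$. The eigenvalues of $B$ are $\frac12\operatorname{tr}B\pm\|B^\circ\|$.

## 2 Some Basic Facts on the Newton Step

### 2.1 The Newton Equations

Suppose that $A(c)$ has distinct eigenvalues, with unit eigenvectors $q_1,\dots,q_n$ in decreasing order of the eigenvalues. Then $F'(c)_{ij}=q_i^TA_jq_i$. As observed in [5], the equation $F(c)+F'(c)(c^+-c)=0$ reads

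$$q_i^TA(c^+)q_i=\lambda_i^*,\qquad i=1,\dots,n. \tag{5}$$

We call the step at $c$ *regular* if $A(c)$ has distinct eigenvalues and $F'(c)$ is nonsingular. At such points the generalized Newton methods of [9, 10, 13] all coincide with the ordinary one. The iteration stops if it meets a point where the step is not regular.

**Definition 2.1** *A statement holds for* generic starting points near $c^*$ *if there is a nonzero homogeneous polynomial $\pi$ with the following property. Whenever $\pi(\theta)\neq0$, the statement holds for $c^0=c^*+r\theta$ and all sufficiently small $r>0$.*

The sets of starting points considered below are Borel sets. By polar coordinates and dominated convergence, Definition 2.1 implies that they have *density one* at $c^*$: their relative volume in a ball centered at $c^*$ tends to one as the radius tends to zero.

### 2.2 Expansion at a Double Eigenvalue

Let $\Lambda$ be a diagonal matrix whose eigenvalues have multiplicity at most two. Partition a symmetric matrix $H$ into blocks $H_{\nu\mu}$ indexed by the distinct eigenvalues of $\Lambda$, and put

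$$H_\nu=H_{\nu\nu},\qquad R_\nu=\sum_{\mu\ne\nu}\frac{H_{\nu\mu}H_{\nu\mu}^T}{\nu-\mu}.$$

**Lemma 2.2** *There are $h_0,C_0>0$, depending only on $\Lambda$, with the following property. Let $0<h\le h_0$ and $\|H\|\le h$, and suppose that $\|H_\nu^\circ\|\ge C_0h^2$ for each double eigenvalue $\nu$. Then $\Lambda+H$ has distinct eigenvalues. If $q_i$ are its ordered unit eigenvectors, the equations $q_i^T(\Lambda+H^+)q_i=\lambda_i(\Lambda)$ are equivalent to*

$$\operatorname{tr}(H_\nu^+-R_\nu)=O(h)\,(\|H^+\|+h^2) \tag{6}$$

*for every $\nu$, together with*

$$\big\langle H_\nu^\circ,(H_\nu^+-R_\nu)^\circ\big\rangle=O(h^2)\,(\|H^+\|+h^2) \tag{7}$$

*for every double $\nu$. Each right-hand side stands for an affine function of $H^+$, determined by $H$, that satisfies the indicated bound for all $H^+$.*

**Proof.** Let $q$ be a unit eigenvector with eigenvalue $\lambda=\nu+O(h)$, and let $q_{(\mu)}$ denote its blocks. The eigenvalue equation gives

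$$q_{(\mu)}=\frac{H_{\mu\nu}q_{(\nu)}}{\nu-\mu}+O(h^2)\quad(\mu\ne\nu),\qquad H_\nu q_{(\nu)}=(\lambda-\nu)q_{(\nu)}+O(h^2).$$

Since $q^T\Lambda q-\nu=\sum_{\mu}(\mu-\nu)\|q_{(\mu)}\|^2$, we obtain

$$q^T(\Lambda+H^+)q-\nu=q_{(\nu)}^T(H_\nu^+-R_\nu)q_{(\nu)}+O(h)(\|H^+\|+h^2). \tag{8}$$

Also $\|q_{(\nu)}\|=1+O(h^2)$. This proves (6) for simple $\nu$.

For double $\nu$, the two vectors $q_{(\nu)}$ are orthonormal up to $O(h^2)$. Adding the two equations (8) therefore gives (6). These vectors diagonalize $H_\nu$ up to $O(h^2)$, so the two numbers $\lambda-\nu$ are the eigenvalues of $H_\nu$ up to $O(h^2)$. For large $C_0$ they are distinct, and the vectors $q_{(\nu)}$ lie within $O(h^2/\|H_\nu^\circ\|)$ of unit eigenvectors $v_\pm$ of $H_\nu$. For any symmetric $B$,

$$v_\pm^TBv_\pm=\tfrac12\operatorname{tr}B\pm\langle H_\nu^\circ,B^\circ\rangle/\|H_\nu^\circ\| .$$

Subtracting the two equations (8) and multiplying by $\|H_\nu^\circ\|/2=O(h)$ gives (7). $\square$

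In all our problems $A_0=\Lambda$, the targets are the eigenvalues of $\Lambda$, and $c^*=0$. We write $H(c)=A(c)-A_0$.

**Lemma 2.3** *If the linear map $c\mapsto(H_\nu(c))_\nu$ is injective, then $0$ is a sharp solution.*

**Proof.** The eigenvalue estimate in the preceding proof does not use the lower bound on $\|H_\nu^\circ\|$. It gives $\|F(c)\|=\big(\sum_\nu\|H_\nu(c)\|^2\big)^{1/2}+O(\|c\|^2)$. $\square$

## 3 Failure of Q-Quadratic Convergence on an Open Set of Problems

In this section the targets are $1,1,-1,-1$ and $A_0=\operatorname{diag}(1,1,-1,-1)$. Every solvable problem with these targets takes this form after a translation of $c$ and an orthogonal change of basis.

**Theorem 3.1** *There is a nonempty open set of quadruples $(A_1,\dots,A_4)$ for which $0$ is a sharp solution and the following holds. For every sufficiently small $c^0$ in some nonempty open cone, all Newton steps are regular, $c^k\to0$, and*

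$$\|c^{k+1}\|/\|c^k\|^2\gtrsim3^{k/2}.$$

**Proof.** For $\theta\in\mathbb R^4$, write the four equations

$$\operatorname{tr}H_\nu(c^+)=\operatorname{tr}R_\nu(\theta),\qquad \langle H_\nu^\circ(\theta),H_\nu^\circ(c^+)\rangle=\langle H_\nu^\circ(\theta),R_\nu^\circ(\theta)\rangle,\qquad \nu=\pm1,$$

as $L(\theta)c^+=R(\theta)$. Put $P(\theta)=\operatorname{adj}(L(\theta))R(\theta)$. Where $P\neq0$, it defines a smooth map $\Phi$ on the projective space of directions.

Let $c=r\theta$ with $\|\theta\|=1$ and with both vectors $H_\nu^\circ(\theta)$ bounded away from zero. Lemma 2.2 and Cramer's rule give

$$c^+=r^2\,\frac{P(\theta)+O(r)}{\det L(\theta)+O(r)}, \tag{9}$$

and the step is regular if the denominator is nonzero.

For the example (3), put $\sigma=(x+y)^2/2$. The four equations become

$$s^+=\sigma,\quad t^+=-\sigma,\quad xx^++yy^+=\sigma y,\quad xx^++4yy^+=-\sigma x.$$

Up to a common constant factor, $\det L=3xy$ and

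$$P=\sigma\,\big(y(x+4y),\,-x(x+y),\,3xy,\,-3xy\big).$$

Hence $\Phi$ is smooth near the directions $e=(1,0,0,0)$ and $f=(0,1,0,0)$ and exchanges them. It depends only on $m=y/x$, and it acts on $m$ by (4). The second iterate of (4) is $m/4+O(m^2)$. So $D\Phi^2(e)$ has rank one and the eigenvalue $1/4$. The corresponding eigenvector is transversal to $\{\det L=0\}$ at $e$, and its image under $D\Phi(e)$ is transversal to this set at $f$.

Now perturb $A_1,\dots,A_4$ slightly. Sharpness holds by Lemma 2.3. On the plane $\{\operatorname{tr}H_1=\operatorname{tr}H_{-1}=0\}$, the quadratic forms $\|H_1^\circ\|^2$ and $\|H_{-1}^\circ\|^2$ are close to $x^2+y^2$ and $x^2+4y^2$. They therefore have a common orthogonal basis close to the original one, which we again call $e,f$. Orthogonality means that

$$L(e)f=L(f)e=0.$$

By continuity $P(e)\neq0$. Thus $L(e)$ has rank three, and $P(e)$ spans its kernel. The same holds at $f$. So $\Phi$ still exchanges $e$ and $f$, and $\det L$ still vanishes at both.

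Choose local coordinates $(a,b)\in\mathbb R\times\mathbb R^2$ at $e$ in which $D\Phi^2(e)=\operatorname{diag}(\mu,N)$, with $|\mu-\frac14|<\frac1{50}$ and $\|N\|<\frac1{10}$. The transversality persists. Hence there is $\omega>0$ such that

$$|\det L(\theta)|\asymp|\det L(\Phi\theta)|\asymp|a|$$

for unit representatives, whenever $|b|\le\omega|a|$ and $|a|$ is small. Consider the conditions

$$0<|a|\le a_0,\qquad |b|\le\omega|a|,\qquad r\le a^2. \tag{10}$$

If $a_0$ is small, (9) shows that the next two steps are regular. They produce norms $r'\asymp r^2/|a|$ and $r''\asymp r'^2/|a|\lesssim|a|^5$, and a direction with coordinates

$$a''=\mu a+O(a^2),\qquad b''=Nb+O(a^2).$$

Hence $|a|/5\le|a''|\le|a|/3$, and (10) holds again. The theorem follows by induction, for the cone of directions with $|b|<\omega|a|$ and $a_0/2<|a|<a_0$. $\square$

The convergence in Theorem 3.1 is still fast, since the quotient grows only geometrically. In the next two sections convergence itself is at stake.

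## 4 Computation by Newton Steps

We build block diagonal problems. Each block brings as many new variables as its order. One of these is its *main* variable. The others are *auxiliary* and occur only on the diagonal of that block.

We shift the blocks by integer multiples of the identity so that different blocks have different targets. For small $c$, the equations (5) are then the union of the Newton equations of the blocks. The shifts cancel from these equations, and we omit them from the notation.

### 4.1 Gates

A *gate* is a block

$$\begin{bmatrix}K&B\\B^T&D+\operatorname{diag}(w)\end{bmatrix},\qquad D=\operatorname{diag}(\epsilon_jj^2),\quad \epsilon_j=\pm1 .$$

Here $K$ has order one or two and is linear in $c$, the entries of $w$ are auxiliary variables, and $B$ is linear in the main variables of the problem. The targets are $0$ and the diagonal entries of $D$. The border may be empty.

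If the $j$th column of $B$ is $jb_j$, the matrix $R_0$ of Section 2.2 is $-\sum_j\epsilon_jb_jb_j^T$. Every rational quadratic form is a signed sum of squares of rational linear forms. Taking each $b_j$ to be a linear form, multiplied by $(1,0)^T$, $(0,1)^T$ or $(1,1)^T$ when $K$ has order two, we can therefore make $R_0$ any prescribed symmetric matrix of rational quadratic forms in the main variables. We use two choices.

- The *quadratic gate* $x\leftarrow Q_x$ has main variable $x$, with $K=(x)$ and $R_0=Q_x$.
- The *ratio gate* $u\leftarrow(\alpha/\beta)v$ has main variable $u$, called its *output*. Its *input* $v$ is another main variable. Its *controls* $\alpha,\beta$ are main variables of quadratic gates. With one further auxiliary variable $s$, we take

$$K=\begin{bmatrix}s+U&V\\V&s-U\end{bmatrix},\quad U=\beta+u,\quad V=\alpha-v,\qquad R_0=\begin{bmatrix}Q_\beta&Q_\alpha\\Q_\alpha&-Q_\beta\end{bmatrix}.$$

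**Lemma 4.1** *Let $\|c\|\lesssim h$ with $h$ small, and let $|U|/h^2$ be sufficiently large in every ratio gate. Then each gate has distinct eigenvalues, and the Newton equations of the gates are equivalent to*

$$x^+=Q_x+O(h)(N+h^2) \tag{11}$$

*for the main variables of quadratic gates and for all auxiliary variables, and*

$$u^+=(V/U)\,v^++O(h^2/|U|)(N+h^2) \tag{12}$$

*for the outputs. Each $Q_x$ is a quadratic form in the main variables. Each error term is affine in the new values of the variables occurring in the gate and, in (12), in the gates of its two controls. The norm of these new values is $N$.*

**Proof.** Apply Lemma 2.2 to each gate. Equation (6) gives (11). Equation (7) reads

$$U(u^++\beta^+-Q_\beta)+V(-v^++\alpha^+-Q_\alpha)=O(h^2)(N+h^2).$$

Substitute (11) for $\alpha$ and $\beta$, use $U,V=O(h)$, and divide by $U$. $\square$

We also need one quantity of exactly third order. Let

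$$M(a,b)=\begin{bmatrix}1+s+a&b\\b&-1+s-a\end{bmatrix},$$

with targets $\pm1$ and an auxiliary variable $s$. The *clock* consists of the two blocks $M(2z,2z)$ and $M((z+3y)/2,\,z)$, with main variables $z$ and $y$.

**Lemma 4.2** *Near zero the Newton step of the clock is regular, and*

$$z^+=z^2-6z^3+O(z^4),\qquad y^+=z^3-yz^2+O\big((|y|+|z|)^4\big). \tag{13}$$

**Proof.** For $M(a,b)$, the equations (5) are $s^+=0$ and

$$(1+a)(1+a^+)+bb^+=\sqrt{(1+a)^2+b^2}.$$

The two blocks determine $z^+$ and $y^+$ in turn, and both are of second order. Up to terms of fourth order, $a^+=b^2/2-ab^2-bb^+$. The first block gives the formula for $z^+$. To the same accuracy, the second gives $z^++3y^+=z^2-(z+3y)z^2-2z^3$. $\square$

By (6), the clock equations also have the form (11), with $Q_z=z^2$ and $Q_y=0$.

### 4.2 Counter Machines and Networks

A *counter machine* has states $1,\dots,m$ and two counters $n_1,n_2$. It starts in state $1$ with both counters zero. In state $i$ it tests whether the counter with index $\kappa(i)$ is zero. It then adds $\Delta_{i\kappa}\in\{-1,0,1\}$ to each counter $n_\kappa$, and moves to a state determined by $i$ and the result of the test. The program never decreases a zero counter, which is ensured by a preceding test. The machine *halts* if it reaches state $m$, where it stays without changing the counters. The set of machines that never halt is not recursively enumerable [7].

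The next lemma is a variant of the simulation in [12] that tolerates the errors we shall meet.

**Lemma 4.3** *From a counter machine one can compute a square matrix $W$ with entries in $\frac12\mathbb Z$, a vector $b$ with entries in $\{0,1\}$, and a coordinate $*$ with the following property. There is $t_0\in\{1,2,\dots,\infty\}$, finite exactly when the machine halts, such that for all small $\varepsilon>0$, every finite or infinite sequence with*

$$\|a^0\|_\infty\le\varepsilon,\qquad \big\|a^{t+1}-[Wa^t+b]_+\big\|_\infty\le\varepsilon4^{-t} \tag{14}$$

*satisfies, at the indices where it is defined,*

$$\|a^t\|_\infty\le4,\qquad |a^t_*|\le\tfrac1{320}\quad(t<t_0),\qquad a_*^{t_0}\ge\tfrac12 .$$

**Proof.** The coordinates are $a_{\rm one}$, $a_{\rm start}$, $a_*$, and $f_{i0},f_{i1},g_{i1},g_{i2}$ for each state $i$. The coordinates $f_{i0}$ and $f_{i1}$ stand for the test results "zero" and "nonzero". Let $S_j$ be the sum of those $f_{i0},f_{i1}$ that lead to state $j$, plus $a_{\rm start}$ if $j=1$. Put

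$$I_i=\sum_{j\ne i}S_j,\qquad X_\kappa=\sum_ig_{i\kappa}.$$

Consider the simultaneous updates

$$f_{i0}\leftarrow[4X_{\kappa(i)}-3-8I_i]_+,\qquad f_{i1}\leftarrow[3-4X_{\kappa(i)}-8I_i]_+,\qquad g_{i\kappa}\leftarrow[2^{-\Delta_{i\kappa}}X_\kappa-8I_i]_+,$$

$$a_{\rm one}\leftarrow[1]_+,\qquad a_{\rm start}\leftarrow[-1]_+,\qquad a_*\leftarrow[S_m]_+ .$$

Let $b$ equal $1$ in the coordinates $a_{\rm one},a_{\rm start},g_{11},g_{12}$, and $0$ elsewhere. In the rule for coordinate $j$, replace the constant term $\gamma_j$ by $b_j+(\gamma_j-b_j)a_{\rm one}$. The rules then have the form $a\leftarrow[Wa+b]_+$. By (14), $a^1=b+O(\varepsilon)$, and $a^t_{\rm one}=1+O(\varepsilon4^{-t})$ for $t\ge1$.

Suppose that after $t-1$ moves the machine is in state $i$ with counters $n_\kappa$. We claim that at $a^t$,

$$S_i\ge\tfrac34,\qquad S_j=O(\varepsilon4^{-t})\quad(j\ne i),\qquad X_\kappa=2^{-n_\kappa}(1+\eta_\kappa),\quad|\eta_\kappa|\le\tfrac1{20}.$$

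This holds for $t=1$. Assume it for $t$. For $j\ne i$ we have $8I_j\ge5$, so the brackets for $f_{j0},f_{j1},g_{j\kappa}$ vanish. Since $I_i=O(\varepsilon4^{-t})$, the bracket for the correct test result is at least $0.8-O(\varepsilon)$, and the other one vanishes. A coordinate with a vanishing bracket contains only the new error from (14). This proves the claim about the $S_j$, with constants independent of $t$.

The new value of $X_\kappa$ is $2^{-\Delta_{i\kappa}}X_\kappa+O(\varepsilon4^{-t})$. The new counter is at most $t$, so $\eta_\kappa$ changes by $O(\varepsilon2^{-t})$. These changes add up to $O(\varepsilon)$, which completes the induction.

All brackets are at most $3+O(\varepsilon)$. Finally, $a_*^{t+1}=O(\varepsilon)$ if $i\ne m$, and $a_*^{t+1}\ge\frac12$ if $i=m$. $\square$

### 4.3 The IEP of a Machine

Let $\mathcal M$ be a counter machine, with $W,b,*$ as in Lemma 4.3. Choose an integer $J\ge1$ such that

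$$\delta:=2^{-J-2}\le\frac1{320\|W\|_\infty},$$

and put $T=J+4$. A *chain* is a sequence of ratio gates in which the first input is the variable $d$ defined below, and each later input is the preceding output. The problem $\mathcal P(\mathcal M)$ has the following blocks.

1. The clock, with main variables $z$ and $y$.
2. The gates $d\leftarrow yz$ and $p_j\leftarrow p_{j-1}d$ for $1\le j\le J$, where $p_0=y$.
3. The *timer* gates $\tau_1\leftarrow0$ and $\tau_j\leftarrow\tau_{j-1}^2$ for $2\le j\le T$.
4. For each coordinate $i$ of the network, two control gates
$$\alpha_i\leftarrow\tau_T^2+z(d_i+u_i),\qquad \beta_i\leftarrow\tau_T^2+zd_i .$$
Here $d_i=d$ if $b_i=0$, and $d_i=p_J$ if $b_i=1$. The variable $u_i$ is defined next.
5. For each $i$, a chain with last output $u_i$. For each $j$ it contains $4W_{ij}$ gates with ratio $\alpha_j/\beta_j$ if $W_{ij}>0$, and $4|W_{ij}|$ gates with ratio $\beta_j/\alpha_j$ if $W_{ij}<0$. If the chain is empty, $u_i$ means $d$.
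6. The *alarm chain*, consisting of $16/\delta$ gates with ratio $\alpha_*/\beta_*$.
7. The *latch*, a gate $\ell\leftarrow0$ of order one. It is shifted so that its target exceeds all other targets by at least one.

The data are rational and computable from $\mathcal M$. The targets have multiplicity at most two, and $c^*=0$ is a solution. The matrices $H_\nu(c)$ determine the clock variables, the auxiliary variables, and the main variables of quadratic gates. Through $U$ they then determine the outputs. So the solution is sharp by Lemma 2.3.

The variable $z$ will measure the size of the error. The ratios $\alpha_i/\beta_i$, written as powers of $z$, will store the state of the network. The timer holds this state at zero during the first steps.

## 5 Undecidability of Local Convergence

Throughout this section $c^0=r\theta$, with $\theta$ fixed and $r>0$ small. Constants may depend on $\mathcal M$ and $\theta$, but not on $r$ or on the iteration index $k$. We write $f\sim g$ if $f/g\to1$ as $r\to0$, uniformly in $k$. Variables without an iteration index are evaluated at $c^k$.

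The blocks in items 1–3 involve no other variables. They form a subproblem whose Newton iteration agrees with that of $\mathcal P(\mathcal M)$ as long as the full iterates are small.

**Lemma 5.1** *Let $\theta_z\ne0$. In the subproblem of items 1–3, all steps are regular and $z^+\sim z^2$. For $k\ge1$ we have $z>0$, and all variables are $O(z)$. Moreover,*

$$y\sim z^{3/2},\quad d\sim z^{5/4},\quad p_J\sim z^{5/4+\delta}\quad(k\ge T-1),\qquad \tau_T=O(z^{3/2})\quad(k\ge T).$$

**Proof.** By (13), $z^+\sim z^2$ at every step. The same formulas give $y=O(z^{3/2})$ for $k\ge1$ and $y\sim z^{3/2}$ for $k\ge2$.

As long as all variables are $O(z)$, the system (11) is nonsingular and gives $x^+=Q_x+O(z^3)$. We obtain in turn

$$d\sim z^{5/4}\quad(k\ge3),\qquad p_j\sim z^{5/4+2^{-j-2}}\quad(k\ge j+3).$$

Indeed, the products $yz$ and $p_{j-1}d$ have exponents at most $11/4$, so they dominate the error. In the same way, $\tau_j=O(z^{3/2})$ for $k\ge j$.

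The bound $O(z)$ is clear for $k\le T$. From step $T$ on, all main variables are at most $z$ in absolute value. The next auxiliary variables are then bounded by $Cz^2+O(z^3)$, where $C$ depends only on the data. For small $r$, the bound $O(z)$ therefore reproduces itself with a fixed constant. $\square$

**Lemma 5.2** *For generic starting points near $0$, the steps at $c^0,\dots,c^{T-1}$ are regular, and the following holds for $k=T-1$ and $k=T$. We have $\|c^k\|\asymp z$. All controls are positive and of order $z$, with $\alpha_i\sim\beta_i$. All outputs are $O(z^{5/4})$.*

**Proof.** Dropping the errors in (11) and (12) defines a rational map $\Psi$, homogeneous of degree two. It is defined wherever all the linear forms $U$ are nonzero.

Suppose that $c/\rho\to\vartheta$ as $\rho\to0$, where $\vartheta$ is such a point. The system (11)–(12) is then a small perturbation of a triangular system with unit diagonal. So the step is regular, and $c^+/\rho^2\to\Psi(\vartheta)$. Hence

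$$c^k/r^{2^k}\to\Psi^k(\theta),$$

provided that no $U$ vanishes at the earlier iterates of $\Psi$.

At $\Psi^k(\theta)$, the coordinate $y$ vanishes for $k\ge1$. The coordinate $d$ and all outputs vanish for $k\ge2$, and all $p_j$ vanish for $k\ge3$. The coordinates $z,d,p_j$ never depend on the timer coordinates of $\theta$, and neither do the outputs at $k=1$. It follows that for $1\le k\le T$, every control and every $U$ has the form

$$(\theta_{\tau_{T-k+1}})^{2^k}+(\text{a rational function not involving the timer coordinates}).$$

The second term is zero for $k\ge4$. In particular, none of these homogeneous rational functions vanishes identically.

Let $\pi$ be the product of their numerators, the forms $U(\theta)$, and $\theta_z$. For $\pi(\theta)\ne0$, the assertions on regularity, on $\|c^k\|$ and on the controls follow. Finally, at the steps $1\le k<T$ we have $|U|\asymp z$ and $d^+=O(z^{5/2})$. By (12), every new output is $O(z^{5/2})$. $\square$

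When the controls are positive, define a vector $a(k)$ by

$$\alpha_i/\beta_i=z^{-\delta a_i(k)/2}. \tag{15}$$

For $k\ge T-1$, we call $c^k$ *admissible* if

$$\|c^k\|\lesssim z,\qquad \text{all controls are at least } z^{7/6},\qquad |u|\le z^{6/5}\ \text{ for all outputs } u, \tag{16}$$

and, when $k\ge T$, all outputs are positive. By Lemma 5.2, $c^{T-1}$ is admissible.

**Lemma 5.3** *Let the starting point be as in Lemma 5.2. Suppose that $c^{T-1},\dots,c^k$ are admissible and $\|a(k)\|_\infty\le4$.*

(a) *If $|a_*(k)|\le1/320$, then the step at $c^k$ is regular, $c^{k+1}$ is admissible, and*

$$u_i^+/d_i^+\asymp(z^+)^{-\delta(Wa(k)+b)_i}. \tag{17}$$

*If also $k\ge T$, then*

$$\alpha_i^+/\beta_i^+\sim1+u_i/d_i . \tag{18}$$

(b) *If $a_*(k)\ge1/2$, then the step at $c^k$ is regular. The last output of the alarm chain satisfies $u^+\gtrsim z^{-3/2}$, and so does the diagonal entry $s^++U^+$ of its gate.*

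**Proof.** By (16) and Lemma 5.1, in every ratio gate $U\gtrsim z^{7/6}$, and $V/U$ is asymptotic to the ratio of the two controls. So Lemma 4.1 applies with $h=z$, and the error factor in (12) is $O(z^{5/6})$.

The variables of the alarm chain occur in no other block, so we first leave that chain out. Let $X$ be the vector of the remaining unknowns. Equations (11)–(12) take the form

$$X=GX+Q+E(X),\qquad \|E(X)\|\lesssim z^{5/6}(\|X\|+z^2).$$

Here $E$ is affine, $Q$ collects the values $Q_x$, and $G$ is the nilpotent matrix of the factors $V/U$.

By (15), the sum of the absolute logarithms of the control ratios along any of these chains is at most

$$8\delta\|W\|_\infty\log(1/z)\le\tfrac1{40}\log(1/z).$$

Therefore every product $\Pi$ of consecutive factors $V/U$ satisfies

$$z^{1/40}\lesssim\Pi\lesssim z^{-1/40}, \tag{19}$$

and $\|(I-G)^{-1}\|\lesssim z^{-1/40}$. Since $5/6-1/40>4/5$, the system has a unique solution.

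The output components of $(I-G)^{-1}Q$ have the form $yz\Pi$, and the whole vector is $O(z^2)$. Hence $\|X\|\lesssim z^2$, and each output satisfies

$$u^+=yz\Pi+O(z^{14/5})\sim d^+\Pi, \tag{20}$$

where $\Pi$ is the product from the start of its chain. Returning to (11), we get $x^+=Q_x+O(z^3)$ for the other variables.

(a) For the alarm chain, the sum of absolute logarithms is $8|a_*(k)|\log(1/z)\le\frac1{40}\log(1/z)$. The argument just given therefore applies to the whole system, and the step is regular.

By (19) and (20), all new outputs are positive and $O(z^{5/2-1/40})$. They are thus at most $(z^+)^{6/5}$. For the full $i$th chain,

$$\Pi\sim z^{-2\delta(Wa(k))_i}\sim(z^+)^{-\delta(Wa(k))_i}.$$

Lemma 5.1 gives $d^+/d_i^+\sim(z^+)^{-\delta b_i}$. This proves (17).

For $k=T-1$, the remaining conditions for admissibility of $c^{k+1}$ follow from Lemma 5.2. For $k\ge T$ we have $\tau_T^2=O(z^3)$, $u_i>0$ and $zd_i\gtrsim z^{9/4+\delta}$. Hence

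$$\alpha_i^+\sim z(d_i+u_i),\qquad \beta_i^+\sim zd_i .$$

This proves (18). Since $9/4+\delta<7/3$, it also gives the lower bound $(z^+)^{7/6}$ for the new controls.

From step $T+1$ on, all main variables are at most $z$ in absolute value. As in Lemma 5.1, the constant in $\|c^k\|\lesssim z$ can therefore be kept fixed.

(b) The unknowns outside the alarm chain have been determined and are $O(z^2)$. We solve the equations of the alarm gates one after another. In each of them $V/U\gtrsim z^{-\delta/4}$.

Suppose that the input satisfies $v^+\gtrsim z^{5/2}$, as $d^+$ does. The coefficient matrix of the gate's own unknowns in (11)–(12) is $I+O(z^{5/6})$. They are therefore uniquely determined, and

$$u^+=(V/U)v^++O(z^{5/6})\big(|u^+|+v^++z^2\big).$$

It follows that $u^+\sim(V/U)v^+$. The new auxiliary variables are $O(z^2+zu^+)$. So the step is regular, and after $16/\delta$ gates we have $u^+\gtrsim z^{-4}z^{5/2}$. In the last gate, $s^++U^+\sim u^+$. $\square$

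We can now prove the main theorem.

**Theorem 5.4** *There is an algorithm that assigns to each counter machine $\mathcal M$ an IEP (1) with rational data, targets of multiplicity at most two, and the sharp solution $c^*=0$, such that the following holds for generic starting points near $c^*$.*

(a) *If $\mathcal M$ never halts, then all Newton steps are regular, $c^k\to c^*$, and*

$$\|c^{k+1}-c^*\|\asymp\|c^k-c^*\|^2 .$$

(b) *If $\mathcal M$ halts, then there is $k_0$, depending only on $\mathcal M$, such that the first $k_0$ steps are regular and every iterate $c^k$ with $k\ge k_0$ that the method generates satisfies $\|c^k-c^*\|\ge1$.*

**Proof.** Take the problem $\mathcal P(\mathcal M)$ and a starting point as in Lemma 5.2. Let $L_k=\log(1/z)$ at step $k$. By Lemma 5.1, $L_{k+1}=2L_k+o(1)$ and $L_k\gtrsim2^k\log(1/r)$. By Lemma 5.2, $a(T-1)$ and $a(T)$ tend to zero as $r\to0$.

Suppose that Lemma 5.3(a) applies at steps $k$ and $k+1$. Insert (17) for the first of these steps into (18) for the second, and take logarithms. Since $|\log(1+e^\xi)-[\xi]_+|\le\log2$, we obtain

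$$a(k+2)=[Wa(k)+b]_++O(1/L_k). \tag{21}$$

Thus, as far as (21) has been established, both sequences

$$t\mapsto a(T-1+2t)\qquad\text{and}\qquad t\mapsto a(T+2t)$$

satisfy (14), with an $\varepsilon$ that tends to zero with $r$. Lemma 4.3 then supplies the bounds on $a$ required at the next step. By induction on $k$, Lemma 5.3(a) applies at every step with $T-1\le k<T-1+2t_0$.

If $\mathcal M$ never halts, then $t_0=\infty$. All iterates from step $T-1$ on are admissible, so $\|c^k\|\asymp z$. Together with $z^+\sim z^2$ and the proof of Lemma 5.2 for the first steps, this gives (a).

If $\mathcal M$ halts, then Lemma 5.3(b) applies at step $T-1+2t_0$. Put $k_0=T+2t_0$. For small $r$ we have $\|c^{k_0}\|\ge1$. It remains to show that the iteration cannot return.

Separate the latch from the other blocks and write

$$A(c)=\operatorname{diag}\big(\lambda_1^*+\ell,\ \widehat A(c)\big).$$

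At $c^{k_0}$ we have $\ell=0$, and $\widehat A$ has a diagonal entry that tends to $+\infty$ as $r\to0$. Hence

$$\lambda_1(\widehat A(c))>\lambda_1^*+\ell . \tag{22}$$

Consider a regular step at any point $c$ that satisfies (22). The coordinate vector of the latch is an eigenvector $q_j$ with $j\ge2$. By (5),

$$\lambda_1^*+\ell^+=\lambda_j^*\le\lambda_1^*-1 .$$

The eigenvector $q_1$ belongs to $\widehat A(c)$, so (5) also gives

$$\lambda_1(\widehat A(c^+))\ge q_1^TA(c^+)q_1=\lambda_1^*.$$

Therefore $\ell^+\le-1$, and (22) holds at $c^+$. Induction proves (b). $\square$

The last argument also covers continuation through nonregular points, with any solution of (5), provided that eigenvectors are chosen block by block.

Call a rational IEP with the sharp solution $0$ *convergent* if the starting points from which Newton's method converges to $0$ have density one at $0$.

**Corollary 5.5** *The set of convergent rational IEPs with targets of multiplicity at most two is not recursively enumerable. In particular, it is undecidable. The same holds if Q-quadratic convergence is required, or if density one is replaced by positive upper density.*

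**Proof.** By Theorem 5.4, under each of these definitions $\mathcal P(\mathcal M)$ is convergent exactly when $\mathcal M$ never halts. $\square$

Thus every effective list of valid, checkable sufficient conditions misses some problem on which the method converges Q-quadratically from generic nearby points. This remains so if the conditions involve derivatives of any order. The functions $F$ here are semialgebraic, and they are strongly semismooth by [13]. The same limitation therefore applies to the semismooth Newton method on that class of equations, and to Newton's method for the generalized IEPs of [4].

## 6 Summary and Possible Future Research Topics

We have studied Newton's method at sharp solutions of affine IEPs with double eigenvalues. Q-quadratic convergence fails from a cone of starting points on an open set of solvable problems of order four. In larger problems the direction of the error can simulate a counter machine, and local convergence from most starting points is undecidable.

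Several questions remain. Firstly, the problems $\mathcal P(\mathcal M)$ rely on exact relations among their entries, and we do not claim that Theorem 5.4(b) survives perturbation of the data. Secondly, their order and their number of double targets grow with the machine. We do not know whether the question is decidable for each fixed order, or for problems with a single double target. Thirdly, the construction uses general matrices $A_j$, so it leaves open the additive and Toeplitz IEPs. Finally, the proof rests mainly on the ratio equation (12). It would be interesting to find the same mechanism in the standard semismooth reformulations of complementarity problems and semidefinite programs.
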